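\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\newcommand{\R}{\mathbf{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\EE}{\mathcal{E}}
\DeclareMathOperator{\Div}{div}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\title{Optimality of Steady Counter-Current Flow among All Flows Parallel to a Linear Membrane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the largest mean heat flux that flows parallel to the membrane can produce in a two-stream exchanger, such as a Direct Contact Membrane Distillation (DCMD) module. The model consists of advection-diffusion equations coupled by a linear Robin condition, with flux conditions at the inlets. The cross-section has an arbitrary shape but does not vary along the membrane, and the specific heat may depend on the temperature. We fix the size of the membrane, the range of the inlet temperatures and the mean flow rate through each point of the cross-section. First, we prove that no such flow, steady or time-dependent, transfers more heat in the long run than steady counter-current flow without axial conduction. Then, for constant specific heat and two connected channels without stagnant layers, we characterize equality and show that co-current flow is strictly worse. For the steady DCMD system with Dirichlet inlets the bound holds up to an explicit correction. Finally, we show that the linearity of the membrane is needed: for every non-affine $C^2$ function $\Phi$ with $\Phi'>0$, there is a three-layer module with membrane flux $\Phi(f)-\Phi(p)$ in which counter-current flow is not optimal.
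\end{abstract}

\section{Introduction}

Direct contact membrane distillation produces fresh water by circulating warm brine (the feed) and cold water (the permeate) along the two faces of a membrane. Heat exchangers and dialyzers are built on the same plan. Ghattassi, Laleg and Vivalda \cite{GLV} analyzed a model of this process made of two advection-diffusion equations coupled at the boundary, in both the counter-current and the co-current configuration. They concluded by proposing to control the temperature difference across the membrane in order to raise the production. In their model, the integral of this difference is proportional to the flux through the membrane. This raises the question of how large the flux can be made, by any configuration and any control.

The engineering rule is that counterflow is best. It is classical for \emph{lumped} models, in which each stream has a single temperature at each point of the wall and the heat transfer coefficient is given. The usual arrangements can then be compared through explicit formulas \cite{SS}, and counter-current matching of the streams minimizes the area of a network with a uniform coefficient \cite{Nish,LA}. See \cite{AG,ZAT} for the related minimization of entropy production. These arguments do not apply once conduction across the channels is resolved. Thermal boundary layers (temperature polarization) make the effective coefficient depend on the whole upstream history of both streams, and therefore on the arrangement itself.

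The resolved problem is known as the conjugated Graetz problem. It has been studied by eigenfunction expansions for given unidirectional flows \cite{NG,PP,DFGM}, and arrangements have been compared numerically, for instance in \cite{KYYF}. Another line of work optimizes and bounds heat transport by a single fluid under an energy or enstrophy constraint \cite{HCD,MDTY,BF}. To our knowledge, even the inequality between co-current and counter-current flow has not been proved for the resolved problem.

The aim of this paper is to prove the counterflow rule for the resolved problem with a linear membrane. The competitors are all incompressible velocity fields parallel to the membrane, with any dependence on time and any tangential conduction. They include cross-flow, multi-pass flow, recirculation, pulsation and flow reversal. We fix the cross-section, the size of the membrane, the range of inlet temperatures and the mean inflow through each point of the cross-section. Theorem~\ref{main} states that, over any time interval, the heat transferred exceeds that of steady ideal counter-current flow by at most the heat capacity of the module. The specific heat may depend on the temperature, so the theorem also applies to mass exchangers with nonlinear isotherms. The linearity of the membrane, on the other hand, cannot be removed (Theorem~\ref{nonlin}).

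The proof rearranges the temperature of each layer in decreasing order, jointly in time and along the membrane, and compares the primitive of the rearrangement with that of the counter-current solution. Comparison of such primitives goes back to Talenti \cite{Tal} and, for rearrangement in some of the variables, to Alvino, Trombetti, D\'iaz and Lions \cite{ATDL}. We also use convex entropies in the manner of Kru\v zkov \cite{Kru} and Alt and Luckhaus \cite{AL}. Here the comparison problem is forward-backward, as in \cite{BG}, and we do not try to order the two primitives. Instead, we show that the maximum of their difference satisfies an elliptic inequality on the cross-section. The integral of this inequality is the desired bound.

This paper is organized as follows. Section~\ref{s:model} describes the model and states the main result. An entropy inequality is derived in Section~\ref{s:entropy}, and the main result is proved in Section~\ref{s:opt}. Section~\ref{s:eq} treats the case of equality and the co-current configuration. Section~\ref{s:dcmd} applies the bound to the system of \cite{GLV}, and Section~\ref{s:nonlin} deals with nonlinear membranes. Open questions are discussed in Section~\ref{s:concl}. The counter-current solution is constructed in Appendix~\ref{s:app}.

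\section{Mathematical modeling of heat transfer in a membrane module}\label{s:model}

\subsection{The cross-section}

The cross-section $S$ is a finite disjoint union of bounded Lipschitz domains $S_i\subset\R^d$. Each of them belongs either to the feed side $S_f$ or to the permeate side $S_p$, and both sides are nonempty. We call a point $x\in S$ a \emph{layer}. We denote by $\chi$ the indicator function of $S_f$, and put $\sigma=2\chi-1$.

Let $\Gamma$ be the union of the interfaces $\partial S_i\cap\partial S_j$, and let $[w]$ denote the jump of $w$ across $\Gamma$. On the membrane, which is the part of $\Gamma$ between $S_f$ and $S_p$, we take $[w]=w_f-w_p$. On $\HH=\prod_iH^1(S_i)$ we consider the form
\[
a(w,\varphi)=\int_S k\nabla w\cdot\nabla\varphi\dd x+\int_\Gamma h\,[w][\varphi]
\]
and the associated operator $A:\HH\to\HH'$. The conductivity $k(x)$ is a bounded, symmetric, uniformly positive matrix, and $0\le h\in L^\infty(\Gamma)$. We assume that $a(w,w)=0$ only for constant $w$. The flux through the membrane produced by a temperature profile $w$ is $a(w,\chi)$.

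We also allow $d=0$. Then $S$ is a finite set of well-mixed layers, $\Gamma$ is a set of pairs of layers, and the integrals are sums.

Temperatures are normalized to lie in $[0,1]$. The enthalpy is
\[
e(x,z)=\int_0^zc(x,\zeta)\dd\zeta,\qquad 0<c_0\le c\le c_1,
\]
where the specific heat $c$ is a Borel function. We usually omit $x$ from the notation. Finally, we fix the size $L>0$ of the membrane and a flow rate $v\in L^\infty(S)$, with $v\ge0$ and $v\not\equiv0$.

\subsection{Flow arrangements}

The module is $S\times D$, where $D\subset\R^{d'}$ is a bounded Lipschitz domain of measure $L$. For example, $(d,d')=(1,1)$ in \cite{GLV}, $(1,2)$ for a flat sheet, and $(2,1)$ for a bundle of hollow fibers. The temperature $u(t,x,y)$ satisfies
\begin{equation}\label{pde}
\left\{\begin{aligned}
&\rho\,\partial_te(u)+\Div_y\bigl(b\,e(u)-\kappa\nabla_yu\bigr)+Au=0, && 0<t<T,\ y\in D,\\
&\kappa\nabla_yu\cdot\nu=(b\cdot\nu)_-\bigl(e(u_{\rm in})-e(u)\bigr), && 0<t<T,\ y\in\partial D.
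\end{aligned}\right.
\end{equation}
Here $0\le\rho\in L^\infty(S)$, $\nu$ is the outer normal and $z_-=\max(-z,0)$. The boundary condition is that of Danckwerts \cite{Dan}: heat crosses $\partial D$ only with the fluid.

The controls are the following bounded measurable functions of $(t,x,y)$:
\begin{itemize}
\item the mass flux $b\in\R^{d'}$, which is Lipschitz in $y$ and satisfies $\Div_yb=0$;
\item the tangential conductivity $\kappa$, a nonnegative symmetric matrix;
\item the inlet temperature $u_{\rm in}\in[0,1]$.
\end{itemize}
Their only constraint is on the mean inflow of each layer:
\begin{equation}\label{budget}
\frac1T\int_0^T\!\!\int_{\partial D}(b\cdot\nu)_-\le v(x)\qquad\text{for a.e. }x\in S.
\end{equation}
When the transverse velocity profile is fixed, as in plug or Hele-Shaw flow, \eqref{budget} simply bounds the two total flow rates.

By a solution we mean a function $u\in L^2(0,T;H^1(S\times D))$, with $0\le u\le1$ and $\partial_t(\rho e(u))\in L^2(0,T;H^1(S\times D)')$, such that
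\begin{multline}\label{weak}
\langle\partial_t(\rho e(u)),\varphi\rangle+\int_{S\times D}\bigl(\varphi\,b\cdot\nabla_ye(u)+\kappa\nabla_yu\cdot\nabla_y\varphi\bigr)\\
+\int_Da(u,\varphi)\dd y+\int_{S\times\partial D}(b\cdot\nu)_-\bigl(e(u)-e(u_{\rm in})\bigr)\varphi=0
\end{multline}
for a.e.\ $t$ and all $\varphi\in H^1(S\times D)$. Our estimates hold for every such solution, whatever its initial value. The flux through the membrane is
\[
Q(t)=\int_Da(u(t,\cdot,y),\chi)\dd y.
\]

\subsection{The counter-current state and the main result}

An \emph{ideal} module is steady and unidirectional, and has no axial conduction. Its temperature $u\in L^2(0,L;\HH)$ takes values in $[0,1]$ and solves
\begin{equation}\label{ideal}
\sigma v\,\partial_se(u)+Au=0\quad\text{(counter-current)},\qquad\text{or}\qquad v\,\partial_se(u)+Au=0\quad\text{(co-current)},
\end{equation}
with $u=\chi$ at the inlets. For $\lambda\in\R$ put
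\[
m(x,\lambda)=\int_0^1\bigl|\mathbf 1_{\{z>\lambda\}}-1+\chi(x)\bigr|\,c(x,z)\dd z .
\]
For $0\le\lambda\le1$ this is $e(1)-e(\lambda)$ on $S_f$ and $e(\lambda)$ on $S_p$. We integrate the counter-current equation from the feed inlet $s=0$ and from the permeate inlet $s=L$. For the solution $U$ and its primitive $W(s)=\int_0^sU$, this gives
\begin{equation}\label{cc}
a(W(s),\varphi)-a\bigl(W(L),(1-\chi)\varphi\bigr)=\int_Sv\,m(U(s))\,\varphi\dd x\qquad\text{for a.e. $s$ and all }\varphi\in\HH .
\end{equation}
A \emph{counter-current state} is a solution $U\in L^2(0,L;\HH)$ of \eqref{cc} that takes values in $[0,1]$ and is nonincreasing in $s$. Appendix~\ref{s:app} shows that one always exists, and that \eqref{cc} has no other solution with values in $[0,1]$ when $c\equiv1$.

\begin{thm}\label{main}
All counter-current states have the same flux $Q_*=Q_*(v,L)=a(W(L),\chi)$. For every domain $D$ of measure $L$, all controls satisfying \eqref{budget} and every solution of \eqref{pde},
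\begin{equation}\label{bound}
\int_0^TQ(t)\dd t\le T\,Q_*+L\int_S\rho\,e(x,1)\dd x .
\end{equation}
The flux of every steady solution of \eqref{pde}--\eqref{budget}, and of every ideal module \eqref{ideal}, is at most $Q_*$.
\end{thm}

Thus $Q_*$ is the optimal long-run flux, and the ideal counter-current module attains it. Since \eqref{bound} holds along every trajectory, it applies to feedback laws as well as to open-loop controls.

\section{The entropy inequality}\label{s:entropy}

We now isolate the only property of solutions that the proof uses. A \emph{multiplier} is a function
\[
G(x,z)=\psi(x)\bigl(g(z-\lambda(x))-1+\chi(x)\bigr),
\]
where $\psi,\lambda\in\HH\cap L^\infty(S)$, $\psi\ge0$, and $g:\R\to[0,1]$ is smooth and nondecreasing. A multiplier is nondecreasing in $z$, nonnegative on $S_f$ and nonpositive on $S_p$, and $|G|\le\psi$. We put $I_G(x)=\int_0^1|G(x,z)|c(x,z)\dd z$.

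\begin{definition}
Let $(\Sigma,\mu)$ be a measure space of mass $L$, and let $0\le r\in L^\infty(S)$. A function $u\in L^2(\Sigma;\HH)$ with values in $[0,1]$ is \emph{admissible with defect $r$} if, for every multiplier $G$,
\begin{equation}\label{adm}
\int_\Sigma a(u,G(u))\dd\mu\le\int_S(vI_G+r\psi)\dd x .
\end{equation}
It is \emph{admissible} if this holds with $r=0$. Its flux is $Q(u)=\int_\Sigma a(u,\chi)\dd\mu$.
\end{definition}

\begin{proposition}\label{p:adm}
\begin{enumerate}
\item A solution of \eqref{pde}--\eqref{budget} is admissible on $\Sigma=(0,T)\times D$, with $\mathrm d\mu=T^{-1}\mathrm dt\dd y$ and defect $r=L\rho\,e(1)/T$.
\item Steady solutions are admissible on $D$, and ideal modules are admissible on $(0,L)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Define the entropy $\EE(x,z)=\int_{1-\chi(x)}^zG(x,\zeta)c(x,\zeta)\dd\zeta$. By the sign and the monotonicity of $G$, for $z,z'\in[0,1]$ we have
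\begin{equation}\label{convex}
0\le\EE(z)\le I_G,\qquad G(z)\bigl(e(z)-e(z')\bigr)\ge\EE(z)-\EE(z').
\end{equation}
Take $\varphi=G(u)$ in \eqref{weak}. The conduction term is $\int\partial_zG\,\kappa\nabla_yu\cdot\nabla_yu\ge0$. Since $G(u)\nabla_ye(u)=\nabla_y\EE(u)$ and $\Div_yb=0$, the advection and boundary terms add up, in each layer, to at least
\[
\int_{\partial D}\Bigl((b\cdot\nu)\EE(u)+(b\cdot\nu)_-\bigl(\EE(u)-\EE(u_{\rm in})\bigr)\Bigr)\ge-I_G\int_{\partial D}(b\cdot\nu)_- .
\]
For the time derivative, \eqref{convex} gives
\[
\int_\tau^T\!\!\int_{S\times D}\rho\,\frac{e(u(t))-e(u(t-\tau))}\tau\,G(u(t))\ge-\frac1\tau\int_0^\tau\!\!\int_{S\times D}\rho\,\EE(u)\ge-L\int_S\rho I_G .
\]
The difference quotients converge in $L^2(0,T;H^1(S\times D)')$ as $\tau\to0$, so
\begin{equation}\label{time}
\int_0^T\langle\partial_t(\rho e(u)),G(u)\rangle\dd t\ge-L\int_S\rho I_G .
\end{equation}
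Since $I_G\le\psi\,e(1)$, the first assertion follows. For a steady solution the time derivative is absent.

For an ideal module, test \eqref{ideal} separately with the multipliers $\chi G$ and $(1-\chi)G$. On each side, repeat the proof of \eqref{time}, with $v$ in place of $\rho$ and the distance from the inlet in place of $t$. The sum of the two inequalities is \eqref{adm} with $r=0$.
\end{proof}

\section{Optimality of the counter-current configuration}\label{s:opt}

In this section we prove the following comparison theorem.

\begin{thm}\label{comp}
If $U$ is a counter-current state and $u$ is admissible with defect $r$, then
\[
Q(u)\le Q(U)+\int_Sr\dd x .
\]
\end{thm}

\subsection{A regularized rearrangement}

Let $u^*(x,\cdot)$ be the decreasing rearrangement of $u(x,\cdot)$, defined on $(0,L)$. Recall that
\[
V_0(x,s):=\int_0^su^*(x,s')\dd s'=\min_{\lambda\in\R}\Bigl\{\lambda s+\int_\Sigma(u(x,\cdot)-\lambda)_+\dd\mu\Bigr\}.
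\]
For $\delta>0$ we replace $z_+$ by $\eta(z)=\delta\log(1+\exp(z/\delta))$, and we set $g=\eta'$. For $0<s<L$ let
\begin{equation}\label{Vd}
V_\delta(x,s)=\min_{\lambda\in\R}\Bigl\{\lambda s+\int_\Sigma\eta(u(x,\cdot)-\lambda)\dd\mu\Bigr\}.
\end{equation}
The minimizer $\lambda_\delta(x,s)$ is the unique solution of
\begin{equation}\label{lam}
\int_\Sigma g(u-\lambda_\delta)\dd\mu=s .
\end{equation}
It is continuous and decreasing in $s$, and $\partial_sV_\delta=\lambda_\delta$. Because $0\le u\le1$,
\begin{equation}\label{lamb}
\delta\log\frac{L-s}s\le\lambda_\delta(x,s)\le1+\delta\log\frac{L-s}s .
\end{equation}
Using \eqref{lamb} and $\eta(z)=z+\eta(-z)$, we see that $V_\delta$ extends continuously to $[0,L]$, with $V_\delta(0)=0$ and $V_\delta(L)=\int_\Sigma u\dd\mu$. Finally, put
\[
m_\delta(x,\lambda)=\int_0^1|g(z-\lambda)-1+\chi(x)|\,c(x,z)\dd z .
\]
Since $\int_\R|g(z)-\mathbf 1_{\{z>0\}}|\dd z=2\delta\log2$, we have
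\begin{equation}\label{md}
|m_\delta-m|\le2c_1\delta .
\end{equation}

\begin{lemma}\label{l:rearr}
Let $u$ be admissible with defect $r$, and let $0<s<L$. Then $V_\delta(s)\in\HH$, $|\nabla V_\delta(s)|\le\int_\Sigma|\nabla u|\dd\mu$, and for every nonnegative $\psi\in\HH$,
\begin{equation}\label{Vineq}
a(V_\delta(s),\psi)-a\bigl(V_\delta(L),(1-\chi)\psi\bigr)\le\int_S\bigl(v\,m_\delta(\lambda_\delta(s))+r\bigr)\psi\dd x .
\end{equation}
\end{lemma}

\begin{proof}
Write $V=V_\delta(s)$, $\lambda=\lambda_\delta(s)$ and $\theta=g(u-\lambda)$. We claim that $V,\lambda\in\HH$, that their traces are obtained by applying \eqref{Vd} and \eqref{lam} to the traces of $u$, and that
\begin{equation}\label{chain}
\nabla V=\int_\Sigma\theta\,\nabla u\dd\mu,\qquad\int_\Sigma g'(u-\lambda)(\nabla u-\nabla\lambda)\dd\mu=0 .
\end{equation}
If $u:\Sigma\to\HH$ takes finitely many values, then $V$ and $\lambda$ are smooth functions of finitely many elements of $\HH$, and the claim is the chain rule. In general, approximate $u$ in $L^2(\Sigma;\HH)$ by its averages over finite partitions of $\Sigma$. By \eqref{lamb}, $g'(u-\lambda)$ stays between two positive constants depending only on $\delta$ and $s/L$. Hence the corresponding $V$ and $\lambda$ converge in $\HH$, and the claim passes to the limit.

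By truncation we may assume that $\psi$ is bounded. At a.e.\ point of $S$, \eqref{chain} gives
\[
\int_\Sigma k\nabla u\cdot\nabla(\psi\theta)\dd\mu=k\nabla V\cdot\nabla\psi+\psi\int_\Sigma g'(u-\lambda)\,k\nabla(u-\lambda)\cdot\nabla(u-\lambda)\dd\mu\ge k\nabla V\cdot\nabla\psi .
\]
At a point of $\Gamma$, label the two sides $1$ and $2$. By the convexity of $\eta$ and by \eqref{lam},
\[
V_2\ge\lambda_2s+\int_\Sigma\bigl(\eta(u_1-\lambda_1)+\theta_1(u_2-\lambda_2-u_1+\lambda_1)\bigr)\dd\mu=V_1+\int_\Sigma\theta_1(u_2-u_1)\dd\mu .
\]
The same holds with the indices exchanged. Therefore
\[
\int_\Sigma[u][\psi\theta]\dd\mu=\psi_1\int_\Sigma\theta_1(u_1-u_2)\dd\mu+\psi_2\int_\Sigma\theta_2(u_2-u_1)\dd\mu\ge[V][\psi].
\]
We have proved that $a(V,\psi)\le\int_\Sigma a(u,\psi\theta)\dd\mu$. Now apply \eqref{adm} to $G=\psi(g(z-\lambda)-1+\chi)$, for which $I_G=\psi\,m_\delta(\lambda)$.
\end{proof}

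\subsection{Comparison with the counter-current state}

Choose a representative of $U$ that is nonincreasing in $s$ for every $x$. Define
\[
Z_\delta=V_\delta-W,\qquad M_\delta(x)=\max_{0\le s\le L}Z_\delta(x,s),\qquad F=v\bigl(m_\delta(\lambda_\delta)-m(U)\bigr).
\]
Define also $\ell\in\HH'$ by $\ell(\psi)=a(Z_\delta(L),(1-\chi)\psi)$. This functional does not depend on $\delta$. Since $a(\cdot,1)=0$,
\begin{equation}\label{ell}
\ell(1)=Q(U)-Q(u).
\end{equation}
Let $J$ be a countable dense subset of $(0,L)$ on which \eqref{cc} holds. Subtracting \eqref{cc} from \eqref{Vineq} yields
\begin{equation}\label{Zineq}
AZ_\delta(s)\le F(s)+r+\ell\quad\text{in }\HH',\qquad s\in J .
\end{equation}
The next lemma says that $F$ is small where $Z_\delta$ is close to its maximum.

\begin{lemma}\label{l:max}
The functions $F_n(x)=\sup_{s\in J}\{F(x,s)-n(M_\delta(x)-Z_\delta(x,s))\}$ satisfy, almost everywhere,
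\[
|F_n|\le c_1v,\qquad\limsup_{n\to\infty}F_n\le2c_1\delta\,v .
\]
\end{lemma}

\begin{proof}
The first bound holds because $|F|\le c_1v$, $J$ is dense and $Z_\delta(x,\cdot)$ is continuous.

Fix $x$, and let $\bar s$ maximize $Z_\delta(x,\cdot)$. By \eqref{lamb}, the derivative $\lambda_\delta-U$ is positive near $0$ and negative near $L$, so $0<\bar s<L$. The one-sided derivatives at $\bar s$ give
\[
U(\bar s-)\le\lambda_\delta(\bar s)\le U(\bar s+).
\]
As $U$ is nonincreasing, it is continuous at $\bar s$ and equal to $\lambda_\delta$ there. Thus $F(x,\cdot)$ is continuous at $\bar s$, and $F(x,\bar s)\le2c_1\delta v(x)$ by \eqref{md}.

Now let $s_n\in J$ attain the supremum defining $F_n(x)$ up to $1/n$. Then $M_\delta(x)-Z_\delta(x,s_n)=O(1/n)$, so every limit point of $(s_n)$ is a maximizer. Since $F_n(x)\le F(x,s_n)+1/n$, the second bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{comp}]
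Let $R_n=(n+A)^{-1}:\HH'\to\HH$. This operator preserves order: if $(n+A)w\le0$, testing with $w_+$ gives $w_+=0$, because $a(w,w_+)\ge0$. Testing with $1$ shows that $n\int_SR_nj\dd x=j(1)$ for every $j\in\HH'$.

By \eqref{Zineq} and the definition of $F_n$, for every $s\in J$ we have
\[
(n+A)Z_\delta(s)\le nM_\delta+F_n+r+\ell .
\]
The right-hand side does not depend on $s$. Applying $R_n$ and taking the supremum over $J$, we get
\begin{equation}\label{res}
M_\delta\le R_n(nM_\delta+F_n+r+\ell).
\end{equation}
Multiply by $n$ and integrate over $S$. The terms containing $M_\delta$ cancel, and \eqref{ell} gives
\[
Q(u)-Q(U)\le\int_S(F_n+r)\dd x .
\]
We let $n\to\infty$, using Lemma~\ref{l:max} and Fatou's lemma, and then let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Counter-current states are admissible by Proposition~\ref{p:adm}. Applying Theorem~\ref{comp} to two of them, in both orders, shows that their fluxes agree. The other assertions follow directly from the same two results.
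\end{proof}

\begin{corollary}
The function $Q_*(v,L)$ is positively homogeneous of degree one, superadditive and concave in $(v,L)$. In particular, dividing the membrane and the flows among parallel modules never increases the flux.
\end{corollary}

\begin{proof}
Multiplying $\mu$ and $v$ by the same constant preserves admissibility. The disjoint union of admissible functions for $(v_1,L_1)$ and $(v_2,L_2)$ is admissible for $(v_1+v_2,L_1+L_2)$. Since $Q_*$ is the maximal flux of an admissible function, it is homogeneous and superadditive, hence concave.
\end{proof}

\section{The case of equality and the co-current configuration}\label{s:eq}

In this section we make the following assumption:
\begin{equation}\label{H}
c\equiv1,\qquad S\text{ consists of two domains }S_f\text{ and }S_p,\qquad 1/v\in L^\infty_{\rm loc}(S).
\end{equation}
It allows $v$ to vanish on the walls. A specific heat that is constant on each side can be absorbed in $v$.

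Let $a_f$ be the restriction of $a$ to functions vanishing on $S_p$, and define $a_p$ likewise. These are Robin forms on $H^1(S_f)$ and $H^1(S_p)$. Each of $a$, $a_f$ and $a_p$ is an irreducible Dirichlet form for the measure $v\dd x$. Its semigroup $P_t$ therefore maps every nonzero $w\ge0$ to an a.e.\ positive function \cite[Chapter 2]{Ouh}. For such $w$ we use two consequences.
\begin{itemize}
\item[(P1)] If $j$ is a nonzero nonnegative bounded functional on the form domain, then $j(P_tw)>0$ for $t>0$. Indeed, $j\circ P_{t/2}$ is represented by a nonnegative $L^2$ function. This function is nonzero because the range of $P_{t/2}$ is dense in the form domain.
\item[(P2)] The function $P_tw(x)$ is continuous and positive for $t>0$ and interior points $x$. This follows from the local parabolic Harnack inequality for $v^{-1}\Div(k\nabla\,\cdot\,)$, which holds where $v$ and $k$ are bounded above and below \cite{SC}.
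\end{itemize}

\begin{thm}\label{eq}
Assume \eqref{H}. An admissible function $u$ satisfies $Q(u)=Q_*$ if and only if $u^*=U$.
\end{thm}

\begin{proof}
If $u^*=U$, then $\int_\Sigma u\dd\mu=W(L)$ and the fluxes agree. Conversely, assume that $Q(u)=Q_*$, that is, $\ell(1)=0$. Put $Z_0=V_0-W$ and $M_0=\max_sZ_0$.

As $\delta\to0$, $V_\delta\to V_0$ uniformly. For each $s$ the convergence is also weak in $\HH$, by Lemma~\ref{l:rearr}. By concavity in $s$, $\lambda_\delta\to u^*$ a.e. Hence \eqref{Vineq} and \eqref{cc} give
\begin{equation}\label{Z0}
AZ_0\le v\bigl(m(u^*)-m(U)\bigr)+\ell=-\sigma v\,\partial_sZ_0+\ell\qquad\text{for a.e. }s .
\end{equation}

Next we show that $AM_0=\ell$. Let $0\le\varphi\in L^2(S)$ and $\psi=R_1\varphi\ge0$. Multiplying \eqref{res} by $n\psi$ and using $\psi-nR_n\psi=R_nA\psi$, we find
\[
\int_SM_\delta\,nR_nA\psi\le\int_SF_n\,nR_n\psi+\ell(nR_n\psi).
\]
As $n\to\infty$, $nR_nA\psi\to A\psi=\varphi-R_1\varphi$ in $L^2(S)$ and $nR_n\psi\to\psi$ in $\HH$. We use Lemma~\ref{l:max} and then let $\delta\to0$. This gives $\int_SM_0(\varphi-R_1\varphi)\le\ell(R_1\varphi)$, which means that $M_0\le R_1(M_0+\ell)$. The two sides have the same integral, since $\ell(1)=0$. They are therefore equal, so $M_0\in\HH$ and $AM_0=\ell$.

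The function $Y=M_0-Z_0$ is bounded in $\HH$ and Lipschitz in $s$. By \eqref{Z0} it satisfies
\[
Y\ge0,\qquad\min_sY(x,s)=0,\qquad\sigma v\,\partial_sY+AY\ge0 .
\]
Denote its two components by $Y_f$ and $Y_p$, and let $j(w)=\int_\Gamma hw$. For $\psi\ge0$ the last inequality reads
\[
\int_{S_f}v\,\partial_sY_f\,\psi+a_f(Y_f,\psi)\ge j(Y_p\psi),\qquad
-\int_{S_p}v\,\partial_sY_p\,\psi+a_p(Y_p,\psi)\ge j(Y_f\psi).
\]
The right-hand sides are nonnegative, so the weak maximum principle bounds each component from below by its semigroup. With (P1) and (P2) we obtain the first two facts below. The third follows by taking $\psi=1$.
\begin{itemize}
\item[(a)] If $Y_f(s_0)\ne0$, then $j(Y_f)>0$ on $(s_0,L]$, and $Y_f(x,\cdot)>0$ on $(s_0,L]$ for a.e.\ $x$.
\item[(b)] If $Y_p(s_1)\ne0$, then $j(Y_p)>0$ on $[0,s_1)$.
\item[(c)] If one component vanishes on an interval, then $j$ of the other vanishes a.e.\ on that interval.
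\end{itemize}

Suppose that $Y\not\equiv0$. By (b), (c) and continuity, $Y_f(s_0)\ne0$ for some $s_0<L$. By (a) and (c), $Y_p(s_1)\ne0$ for $s_1$ arbitrarily close to $L$, and so $j(Y_p)>0$ on $[0,L)$. Using (c) and (a) again, we find that $Y_f(x,\cdot)>0$ on $(0,L]$ for a.e.\ $x$. The minimum of $Y_f(x,\cdot)$ is thus attained at $s=0$, where $Y=M_0$. Hence $M_0=0$ on $S_f$, and
\[
0=\ell(\chi)=a(M_0,\chi)=-j(Y_p(0))<0,
\]
a contradiction. So $Y\equiv0$, and $u^*-U=\partial_sZ_0=0$.
\end{proof}

\begin{corollary}\label{strict}
Assume \eqref{H}. The flux is strictly smaller than $Q_*$ for the ideal co-current module. The same is true for every steady solution of \eqref{pde} with $\kappa$ positive definite, $u_{\rm in}=\chi$ and equality in \eqref{budget}.
\end{corollary}

\begin{proof}
Suppose that $Q(u)=Q_*$, so that $u^*=U$. Let $\bar u(x)$ be the flow-weighted mean outlet temperature of layer $x$. Testing the equation with functions of $x$ alone gives $v(\chi-\bar u)=A\int_Du\dd y=AW(L)$. Hence $\bar u$ is also the outlet temperature of $U$. Testing with $u$, and using Jensen's inequality at the outlet, we get
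\begin{equation}\label{energy}
\int_Da(u,u)\dd y+\int_{S\times D}\kappa\nabla_yu\cdot\nabla_yu\le\frac12\int_Sv(\chi-\bar u^2)\dd x=\int_0^La(U,U)\dd s .
\end{equation}
The last equality is the energy identity for $U$. In the co-current case, $D=(0,L)$ and $\kappa=0$.

Rearrangement is a contraction from $L^2(D)$ to $L^2(0,L)$. Applying this to difference quotients in $x$ and to traces, we obtain
\[
\int_0^Lk\nabla U\cdot\nabla U\le\int_Dk\nabla u\cdot\nabla u\quad\text{a.e. on }S,\qquad
\int_0^L[U]^2\le\int_D[u]^2\quad\text{a.e. on }\Gamma .
\]
By \eqref{energy}, $\kappa\nabla_yu=0$, and the second inequality is an equality a.e.\ where $h>0$.

If $\kappa$ is positive definite, then $u$ does not depend on $y$. So $U$ does not depend on $s$, and $U=\chi$. Then $A\chi=0$, which is impossible.

In the co-current case $u(y)=P_y\chi$ is continuous from $[0,L]$ to $\HH$. Let $f$ and $p$ be its two traces. Equality on $\Gamma$ is equality in the Hardy--Littlewood inequality, so $f$ and $p$ are similarly ordered as functions of $y$. By continuity,
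\[
\int_\Gamma h\,\bigl(f(y)-f(y')\bigr)\bigl(p(y)-p(y')\bigr)\ge0\qquad\text{for all }y,y'\in[0,L].
\]
Taking $y'=0$ gives $\int_\Gamma h(1-f(y))p(y)\le0$. But (P1), applied to $\chi$ and $1-\chi$, shows that $p(y)$ and $1-f(y)$ are positive a.e.\ on $\Gamma$ when $y>0$. This is a contradiction.
\end{proof}

\section{Application to the DCMD system}\label{s:dcmd}

With inlet temperatures $1$ and $0$, the steady states of the model of \cite{GLV} solve
\begin{equation}\label{glv}
\left\{\begin{aligned}
&\alpha_f\Delta f-\beta_f\partial_yf=0,\qquad\alpha_p\Delta p\pm\beta_p\partial_yp=0 &&\text{in }(0,1)\times(0,L),\\
&\partial_xf=-\gamma_f(f-p),\qquad\partial_xp=\gamma_p(f-p)&&\text{on }x=1,\\
&f=1,\qquad p=0&&\text{on their respective inlets},
\end{aligned}\right.
\end{equation}
with homogeneous Neumann conditions elsewhere. All the constants are positive, and the sign $+$ corresponds to counter-current flow.

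We divide each equation by the corresponding $\alpha\gamma$. The cross-section then consists of two unit intervals meeting at the membrane, with
\[
h=1,\qquad c\equiv1,\qquad k=\kappa=1/\gamma_i,\qquad v=\beta_i/(\alpha_i\gamma_i)\quad\text{on }S_i,\ i\in\{f,p\}.
\]
The state $U$ is the steady state of the simplified model without axial conduction in \cite[Remark 2.1]{GLV}. For that model, Corollary~\ref{strict} shows that counter-current flow is strictly better than co-current flow for all values of the parameters.

In the full system \eqref{glv}, the Dirichlet conditions let additional heat be conducted through the inlets. This can be treated as a defect.

\begin{proposition}
In both configurations, the solution of \eqref{glv} satisfies
\[
\int_0^L(f-p)(1,y)\dd y\le Q_*+\frac{\alpha_f}{\beta_f}+\frac{\alpha_p}{\beta_p}.
\]
\end{proposition}

\begin{proof}
Write $u=(f,p)$, and replace the Dirichlet conditions by $k\partial_\nu u=N(\chi-u)$, where $N\ge\max v$. The resulting problem is coercive. Its solution takes values in $[0,1]$, as one sees by testing with $u_-$ and $(u-1)_+$. Testing with $u-\chi$ bounds both $\|u\|_{H^1}$ and $N\int_{\rm inlets}(u-\chi)^2$. Hence, as $N\to\infty$, the solution converges weakly in $H^1$ to that of \eqref{glv}, and the fluxes converge. It suffices to prove the bound for fixed $N$.

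The weak formulation differs from the steady form of \eqref{weak} by the term $\int_{\rm inlets}(N-v)(u-\chi)\varphi$. Since $|G|\le\psi$, the proof of Proposition~\ref{p:adm} shows that $u$ is admissible with defect $r=N|\chi-u|$, evaluated at the inlets.

Now test with $\varphi=\chi\exp(-\beta_fy/\alpha_f)$. Since $k\partial_y\varphi+v\varphi=0$, the axial terms cancel, and
\[
\int_{S_f}r\dd x=\int_0^L(f-p)(1,y)\exp(-\beta_fy/\alpha_f)\dd y\le\frac{\alpha_f}{\beta_f}.
\]
In the same way, $\int_{S_p}r\dd x\le\alpha_p/\beta_p$. We conclude by Theorem~\ref{comp}.
\end{proof}

\begin{remark}
For water flowing at $0.1$\,m/s, the length $\alpha/\beta$ is of the order of a micrometer. Some correction is nevertheless necessary. Indeed, $Q_*\le\int_{S_f}v$ tends to zero with the velocities, whereas the flux of \eqref{glv} tends to the positive flux of pure conduction.
\end{remark}

\section{Nonlinear membrane laws}\label{s:nonlin}

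When latent heat is taken into account, the flux through a distillation membrane is commonly modeled as $h(\Phi(f)-\Phi(p))$, where $\Phi$ involves the saturation pressure. In this section $\Phi\in C^2([0,1])$, $\Phi'>0$, $\Phi(0)=0$ and $\Phi(1)=1$. The specific heats are equal to $1$.

\subsection{A bound for arbitrary three-dimensional flows}

If the resistance of the fluids is discarded, Theorem~\ref{comp} extends the classical lumped bound \cite{Nish,LA} to arbitrary geometries and unsteady flows.

Let $\Omega_f,\Omega_p\subset\R^3$ be disjoint bounded Lipschitz domains, with a membrane $\mathcal M\subset\partial\Omega_f\cap\partial\Omega_p$. Let $0\le h\in L^\infty(\mathcal M)$ and $L=\int_{\mathcal M}h>0$. In $\Omega_i$ the temperature $\vartheta\in[0,1]$ is a weak solution, in the same sense as before, of
\[
\rho_i\partial_t\vartheta+\Div(b\vartheta-\kappa\nabla\vartheta)=0 .
\]
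The field $b$ is divergence free and tangent to $\mathcal M$ on $\mathcal M$. The flux through $\mathcal M$ is $h(\Phi(\vartheta_f)-\Phi(\vartheta_p))$. The Danckwerts condition holds on the rest of the boundary, with inlet temperatures in $[0,1]$ and mean total inflows at most $v_f,v_p>0$.

\begin{proposition}
The mean flux over $(0,T)$ is at most $Q_\Phi+(\rho_f|\Omega_f|+\rho_p|\Omega_p|)/T$, where $Q_\Phi$ is the lumped counter-current flux, given by
\[
L=\int_0^{Q_\Phi}\frac{\mathrm dq}{\Phi\bigl(1-(Q_\Phi-q)/v_f\bigr)-\Phi(q/v_p)} .
\]
\end{proposition}

\begin{proof}
Take the two-point cross-section $S=\{f,p\}$, with $a(w,\varphi)=[w][\varphi]$ and $e=\Phi^{-1}$. Put $u=\Phi(\vartheta)$ and test the equation in each $\Omega_i$ with $G(u)$. The conduction term is nonnegative, and the advection, inlet and time terms are estimated as in Proposition~\ref{p:adm}. It follows that the pair of traces of $u$ is admissible on $(0,T)\times\mathcal M$, for the measure of density $h/T$, with defect $\rho_i|\Omega_i|/T$. So Theorem~\ref{comp} applies.

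It remains to compute $Q_*$. By \eqref{cc}, the function $q(s)=\int_s^L[U]$ solves
\[
-q'=\Phi\bigl(1-(Q_*-q)/v_f\bigr)-\Phi(q/v_p),\qquad q(0)=Q_*,\quad q(L)=0 .
\]
The right-hand side never vanishes. Otherwise $q$ would be constant, so that $q=Q_*=0$ and the right-hand side would equal $1$. Separating variables gives $Q_*=Q_\Phi$.
\end{proof}

\subsection{Failure of the counterflow rule in the presence of polarization}

With linear conduction inside the channels, the situation is different. Consider a cross-section with $d=0$, in which the membrane follows the law $\Phi$ and the other contacts are linear. Let $\mathbf F(u)$ be the vector of net heat gains of the layers. An ideal module solves $\sigma vu'=\mathbf F(u)$ or $vu'=\mathbf F(u)$. A \emph{stirred cell} of size $L_1$, fed with the profile $u_0$, solves
\[
v(u-u_0)=L_1\mathbf F(u).
\]
In such a cell each layer is perfectly mixed along the membrane, but different layers are not mixed with each other.

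If $\Phi$ is affine, a co-current section followed by a stirred cell is admissible by \eqref{convex}, and its flux is at most $Q_*$. No other $\Phi$ has this property for all cross-sections. The example below uses the mechanism by which a stirred reactor can outperform a tubular one \cite{Lev}.

\begin{thm}\label{nonlin}
Suppose that $\Phi$ is not affine. Then there are a cross-section with three layers, flow rates $v$ and a size $L$ with the following property. A co-current section followed by a stirred cell, of total size $L$, has a strictly larger flux than every ideal counter-current solution with the same data.
\end{thm}

\begin{proof}
The substitution $u\mapsto1-u$ exchanges the two sides and replaces $\Phi(z)$ by $1-\Phi(1-z)$. We may therefore assume that $\Phi''>0$ on some interval $[z_0,z_1]$ with $0<z_0<z_1<1$.

Take one feed layer $f$ and two permeate layers $w$ and $p$, with flow rates $n$, $1$ and $n$. The membrane flux is $\Phi(f)-\Phi(w)$. The flux from $w$ to $p$ is $K(w-p)$, where $K=(1-\Phi(z_1))/z_1$.

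All the devices have solutions with values in $[0,1]^3$. For the co-current section, this cube is invariant. For the cell, we apply the Poincar\'e--Miranda theorem. For the counter-current module, we apply Schauder's theorem to the map that solves for $f$ given $w$, and then for $(w,p)$ given $f$.

Fix $L$ and let $n\to\infty$. In every device $|f-1|+|p|=O(1/n)$. By Gronwall's lemma, in an ideal section $w$ converges uniformly to the solution of
\[
w'=B(w):=1-\Phi(w)-Kw,\qquad w(0)=0,
\]
where the variable is the distance from the permeate inlet. This convergence is uniform over all solutions. The function $B$ is strictly decreasing and vanishes at $z_1$. For $0\le z<z_1$ put
\[
\omega(z)=\frac{\Phi(z_1)-\Phi(z)}{z_1-z},\qquad R(z)=\frac{\Phi(z_1)-\Phi(z)}{B(z)}=\frac{\omega(z)}{\omega(z)+K}.
\]
The function $R$ is positive, extends continuously to $z_1$, and is strictly increasing on $[z_0,z_1]$. With $q_1=1-\Phi(z_1)$, the limiting counter-current flux satisfies
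\begin{equation}\label{Qcc}
Q_{\rm counter}-Lq_1=\int_0^L\bigl(\Phi(z_1)-\Phi(w)\bigr)=\int_0^{w(L)}R\dd z\le\int_0^{z_1}R\dd z .
\end{equation}

Now take a co-current section of size $L_0=\int_0^{z_0}\mathrm dz/B(z)$, followed by a cell of size $L-L_0$. In the limit $n\to\infty$, the layer $w$ enters the cell at temperature $z_0$. In the cell it takes the unique value $w_1$ such that $w_1-z_0=(L-L_0)B(w_1)$. The limiting flux of this device satisfies
\[
Q_{\rm cell}-Lq_1=\int_0^{z_0}R\dd z+(w_1-z_0)R(w_1).
\]
As $L\to\infty$ we have $w_1\to z_1$, and the right-hand side tends to
\[
\int_0^{z_0}R\dd z+(z_1-z_0)R(z_1)>\int_0^{z_1}R\dd z .
\]
In view of \eqref{Qcc}, it suffices to choose first $L$ and then $n$ large enough.
\end{proof}

\section{Conclusion and comments}\label{s:concl}

We have solved the problem of maximizing the mean flux through a linear membrane by flows parallel to it, for a given cross-section and given layer flow rates. The optimum is steady counter-current flow. This also limits the tracking problem proposed in \cite{GLV}. Within the model \eqref{pde}--\eqref{budget}, a reference for the temperature difference across the membrane can be tracked only if the mean flux it prescribes is at most $Q_*$.

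Several questions remain open. Flows with a component across the channels can destroy the boundary layers, and Theorem~\ref{main} does not cover them. For such flows we have only the lumped bound of Section~\ref{s:nonlin}, and it would be interesting to interpolate between the two bounds under a constraint on the pumping power. Theorem~\ref{nonlin} concerns a three-layer cross-section. We do not know the optimal arrangement for a slab with the saturation pressure law, or how much it can gain over counter-current flow.

\appendix

\section{The counter-current state}\label{s:app}

\begin{proposition}
A counter-current state exists. If $c\equiv1$, it is the only solution of \eqref{cc} in $L^2(0,L;\HH)$ with values in $[0,1]$.
\end{proposition}

\begin{proof}
We approximate the module by a cascade of $N$ stirred cells of size $\tau=L/N$. Extend $c$ by $c_0$ outside $[0,1]$. Since $\HH$ is compactly embedded in $L^2(S)$ and the kernel of $a$ consists of the constants, $a(w,w)+\int_Svw^2$ is coercive on $\HH$. For a measurable $w_0:S\to[0,1]$, the equation
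\[
\int_Sv\bigl(e(w)-e(w_0)\bigr)\varphi+\tau a(w,\varphi)=0,\qquad\varphi\in\HH,
\]
is therefore the Euler equation of a strictly convex coercive functional. Denote its solution by $w=\mathcal Kw_0$. By coercivity, $\mathcal K$ is Lipschitz from $L^2(S)$ to $\HH$. It preserves order, as one sees by testing the difference of two equations with the positive part of the difference of their solutions. Moreover, $\mathcal K0=0$ and $\mathcal K1=1$.

Keep $U_0=1$ and $U_{N+1}=0$ fixed. Starting from $U_1=\dots=U_N=0$, iterate the simultaneous update
\[
U_j\longmapsto\mathcal K\bigl(\chi U_{j-1}+(1-\chi)U_{j+1}\bigr),\qquad1\le j\le N .
\]
By induction, the iterates increase and satisfy $1\ge U_1\ge\dots\ge U_N\ge0$. They converge to a fixed point with the same ordering.

Test the $j$th equation of this fixed point with $U_j$. With $\Psi(z)=\int_0^z\zeta c(\zeta)\dd\zeta$ we have $z(e(z)-e(z'))\ge\Psi(z)-\Psi(z')$. The sum over $j$ telescopes on each side, and gives
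\[
\tau\sum_{j=1}^Na(U_j,U_j)\le c_1\int_Sv .
\]
Let $U^N(s)=U_j$ for $(j-1)\tau<s\le j\tau$, and let $W^N$ be its primitive. The functions $U^N$ are bounded in $L^2(0,L;\HH)$ and monotone in $s$, so they are bounded in $BV(S\times(0,L))$. A subsequence converges a.e., and weakly in $L^2(0,L;\HH)$, to a nonincreasing function $U$ with values in $[0,1]$. Summing the equations from each inlet, we get
\[
a\bigl(W^N(j\tau),\chi\varphi\bigr)+a\bigl(W^N((j-1)\tau)-W^N(L),(1-\chi)\varphi\bigr)=\int_Sv\,m(U_j)\varphi .
\]
The limit of this identity is \eqref{cc}.

Now let $c\equiv1$, and let $w$ be the difference of two solutions, extended by zero outside $(0,L)$. By \eqref{cc}, for every $\varepsilon>0$ and a.e.\ $s\in(0,L)$,
\[
\int_{S_f}v\bigl(w(s)-w(s-\varepsilon)\bigr)w(s)\dd x+\int_{s-\varepsilon}^sa\bigl(w(s'),\chi w(s)\bigr)\dd s'=0 .
\]
The integral of the first term over $(0,L)$ is nonnegative. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $\int_0^La(w,\chi w)\le0$. Forward differences on $S_p$ give $\int_0^La(w,(1-\chi)w)\le0$. Hence $a(w,w)=0$, so $w(s)$ is constant on $S$ for a.e.\ $s$. Then \eqref{cc} gives $vw=0$, and therefore $w=0$.
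\end{proof}

\end{document}
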